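\documentclass{article}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\minpoly}{minpoly}

\title{A short proof of the exact and worst case success probabilities\\
for Wiedemann's minimal polynomial algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wiedemann's algorithm and its block version replace the powers of a matrix $A$ over a finite field by the smaller matrices $UA^kV$. For independent, uniformly random $U$ and $V$, Harrison, Johnson and Saunders determined the probability that the minimal polynomial survives, both for given $A$ and in the worst case over $n\times n$ matrices. We give a short proof of both theorems for every field size, dimension and block size. Once $V$ is fixed, an irreducible factor loses multiplicity exactly when $U$ vanishes on a certain subspace, and the chance of this depends only on the cardinality of the subspace. The argument also replaces the recurrence in the exact formula by an explicit sum and identifies all worst case matrices.
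\end{abstract}

\section{Introduction}

An $n\times n$ matrix $A$ and its sequence of powers $\bar A=(I,A,A^2,\ldots)$ have the same minimal polynomial. The algorithm of \citet{Wie86} looks for this polynomial in a random scalar projection of $\bar A$. The block version of \citet{Cop94} uses $U\bar AV=(UV,UAV,UA^2V,\ldots)$, where $U$ is $b\times n$ and $V$ is $n\times b$. The minimal polynomial of the projection always divides that of $A$, and one wants to know how often the two agree.

Fix a prime power $q$ and integers $n,b\ge1$, and let $U$ and $V$ be independent and uniformly random over $\F_q$. For $A\in\F_q^{n\times n}$, write $P_{q,b}(A)$ for the probability that $\minpoly(U\bar AV)=\minpoly(A)$, and write $P_{q,b}(n)$ for the least of these probabilities. \citet{HJS16} computed $P_{q,b}(A)$ from the elementary divisors of $A$ (their theorem 16) and deduced their main result, a product formula for $P_{q,b}(n)$ (their theorem 20). We reprove both, using only elementary divisors and counting.

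The original proof reduces from Jordan blocks to sums of companion matrices. It then turns projected sequences into outer products over an extension field, by means of the regular representation and a symmetric similarity between a matrix and its transpose. An analysis of rank one updates gives a recurrence for the rank of a sum of outer products, the recurrence gives an inequality, and three comparison lemmas lead to the worst case. The only other proof we know is in the sequel \citep{HJS18}. That paper treats several leading invariant factors by the same route, and imports the recurrence and the inequality from the first.

Our observation is that a uniformly random matrix with $b$ rows vanishes on a subspace $Z$ with probability $|Z|^{-b}$, whatever the finite field. Used over $\F_q$ and again over the extension field, this shows that the Wiedemann problem and the outer product problem have the same answer, with no need to convert one into the other. The inequality then holds because a nonzero subspace contains a line, and the worst case follows by sorting degrees.

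Several ingredients are borrowed. Products over the irreducible factors, and the use of the scarcity of irreducibles of low degree, go back to \citet{Wie86}. Primary decomposition underlies the one-sided analyses of \citet{Vil97} and \citet{BGL03}, and \citet{NP08} also bound the failure of random vectors one irreducible at a time. \citet{HJS16} apply $f^{e-1}$ to isolate the largest Jordan blocks (their lemma 6), and they choose $V$ before $U$ in the case of a single block (their theorem 5). Conditioning on one factor of a random matrix product is a standard device; see, for instance, \citet[section 11]{NVP22}. What we add is the use of the subspace count to treat every elementary divisor structure at once.

Section \ref{sec:defs} contains the notation and two elementary lemmas. Section \ref{sec:exact} leads to the exact formula, theorem \ref{thm:exact}, which is followed by examples. The main result, theorem \ref{thm:worst}, is proved in section \ref{sec:worst}, where it is also simplified and compared with earlier bounds. Section \ref{sec:conclusion} concludes.

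\section{Definitions and Cofactors}\label{sec:defs}

Write $\F=\F_q$ and $\mu=\minpoly(A)$. A polynomial $g=\sum_i g_ix^i\in\F[x]$ \emph{annihilates} a sequence $(S_0,S_1,\ldots)$ if $\sum_i g_iS_{i+k}=0$ for all $k\ge0$. Such polynomials form an ideal, whose monic generator is the minimal polynomial of the sequence. Thus $g$ annihilates $U\bar AV$ if and only if
\begin{equation}\label{eq:ann}
UA^kg(A)V=0\quad\text{for all }k\ge0.
\end{equation}

Regard $\F^n$ as an $\F[x]$-module, with $x$ acting as $A$. By the elementary divisor theorem \citep[chapter 12]{DF04}, it is a direct sum of modules $\F[x]/\langle p\rangle$, one for each elementary divisor $p$ of $A$. The elementary divisors are powers of monic irreducibles, their degrees add up to $n$, and their least common multiple is $\mu$.

Let $f$ be a monic irreducible factor of $\mu$, and let $f^e$ be its highest power dividing $\mu$. We write
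\begin{itemize}
\item $s_f\ge1$ for the number of elementary divisors equal to $f^e$;
\item $E_f$ for the sum of the summands in which $p$ is a power of $f$, so that $\F^n=\bigoplus_f E_f$;
\item $\K_f$ for the field $\F[x]/\langle f\rangle$, which has $q^{\deg f}$ elements;
\item $N_f$ for the cofactor $\mu/f$ evaluated at $A$, and $W_f$ for the image of $N_f$.
\end{itemize}

\begin{lem}\label{lem:cofactor}
$N_f$ vanishes on $E_g$ for $g\ne f$. Its image $W_f$ lies in $E_f$ and, under the action of $\F[x]$, is a vector space of dimension $s_f$ over $\K_f$.
\end{lem}
\begin{proof}
On the summand $\F[x]/\langle p\rangle$, the map $N_f$ is multiplication by $\mu/f$. If $p\ne f^e$, then $p$ divides $\mu/f$ and the image is zero. If $p=f^e$, then $\gcd(\mu/f,p)=f^{e-1}$ and the image is $\langle f^{e-1}\rangle/\langle f^e\rangle\cong\K_f$. There are $s_f$ summands of the second kind, all in $E_f$.
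\end{proof}

For a matrix $X$ and a subspace $Z$, we write $XZ=0$ when $Xz=0$ for all $z\in Z$.

\begin{lem}\label{lem:count}
Let $\K$ be any finite field, $Z$ a subspace of $\K^s$, and $X$ uniformly random in $\K^{b\times s}$. Then $\Prob(XZ=0)=|Z|^{-b}$.
\end{lem}
\begin{proof}
Each of the $b$ independent rows of $X$ must satisfy $\dim Z$ linearly independent equations. It does so with probability $|\K|^{-\dim Z}=1/|Z|$.
\end{proof}

\section{Exact Probability, Known Elementary Divisors}\label{sec:exact}

For each $f$, let $Z_f\subseteq W_f$ be the $\F$-span of the columns of all the matrices $A^kN_fV$, $k\ge0$. Since $\K_f$ acts on $W_f$ through the polynomials in $A$, the space $Z_f$ is also the $\K_f$-span of the $b$ columns of $N_fV$. In subsection \ref{sec:reduce} we express $P_{q,b}(A)$ through the events $UZ_f=0$, and in subsection \ref{sec:one} we find their probabilities.

\subsection{Reduction to One Irreducible Factor}\label{sec:reduce}

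\begin{lem}\label{lem:product}
$P_{q,b}(A)=\prod_f\Prob(UZ_f\ne0)$, where $f$ runs over the distinct monic irreducible factors of $\mu$.
\end{lem}
\begin{proof}
By \eqref{eq:ann}, $\minpoly(U\bar AV)$ divides $\mu$. It therefore equals $\mu$ exactly when no cofactor $\mu/f$ annihilates $U\bar AV$. By \eqref{eq:ann} again, this says that $UZ_f\ne0$ for every $f$.

In a basis adapted to $\F^n=\bigoplus_fE_f$, the matrices $U$ and $V$ are still independent and uniform. They split into mutually independent blocks $U_f$ of columns and $V_f$ of rows. By lemma \ref{lem:cofactor}, $Z_f$ depends only on $V_f$ and lies in $E_f$. So the event $UZ_f\ne0$ depends only on $(U_f,V_f)$, and these events are independent.
\end{proof}

\subsection{Probability for One Irreducible Factor}\label{sec:one}

\begin{defn}\label{def:Q}
For a prime power $t$ and $s\ge1$, let $X\in\F_t^{b\times s}$ and $Y\in\F_t^{s\times b}$ be independent and uniformly random. Put $Q_{t,b,s}=\Prob(XY=0)$, and let $Z\subseteq\F_t^s$ be the column space of $Y$.
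\end{defn}

The product $XY$ is a sum of $s$ independent random outer products, so $Q_{t,b,s}$ is the number called $Q_{t,b,s}(0)$ by \citet{HJS16}.

\begin{lem}\label{lem:key}
With $t=q^{\deg f}$ and $s=s_f$,
\[
\Prob(UZ_f=0)=\E\,|Z|^{-b}=Q_{t,b,s}.
\]
\end{lem}
\begin{proof}
The linear surjection $N_f:\F^n\to W_f$ has fibres of equal size, so the $b$ columns of $N_fV$ are independent and uniform in $W_f\cong\K_f^s$. Hence their $\K_f$-span $Z_f$ has the same distribution as $Z$. Fixing $V$ and applying lemma \ref{lem:count} to $U$ over $\F$ gives the first equality. Fixing $Y$ and applying lemma \ref{lem:count} to $X$ over $\F_t$ gives the second.
\end{proof}

\begin{lem}\label{lem:bound}
$1-Q_{t,b,s}\ge(1-t^{-b})^2$, with equality if and only if $s=1$.
\end{lem}
\begin{proof}
The space $Z$ is nonzero with probability $1-t^{-bs}$. It then has at least $t$ elements, and exactly $t$ if $s=1$. Therefore
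\[
1-Q_{t,b,s}=\E\bigl(1-|Z|^{-b}\bigr)\ge(1-t^{-bs})(1-t^{-b})\ge(1-t^{-b})^2 .
\]
Both steps are equalities when $s=1$, and the last is strict when $s>1$.
\end{proof}

\begin{thm}\label{thm:exact}
For every $A\in\F_q^{n\times n}$ and $b\ge1$,
\[
P_{q,b}(A)=\prod_f\bigl(1-Q_{q^{\deg f},b,s_f}\bigr)\ \ge\ \prod_f\bigl(1-q^{-b\deg f}\bigr)^2,
\]
where $f$ runs over the distinct monic irreducible factors of $\minpoly(A)$. The inequality is an equality if and only if $s_f=1$ for every $f$.
\end{thm}
\begin{proof}
Combine lemmas \ref{lem:product}, \ref{lem:key} and \ref{lem:bound}.
\end{proof}

The exact formula is theorem 16 of \citet{HJS16}. Their statement also identifies the factor for $f$ with the success probability of the $f$-primary component of $A$, and with that of a direct sum of $s_f$ companion matrices of $f$. Both identities follow by applying the formula to those matrices.

No recurrence is needed to evaluate $Q_{t,b,s}$. Since $|Z|=t^j$ when $Y$ has rank $j$,
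\begin{equation}\label{eq:explicit}
Q_{t,b,s}=\sum_{j=0}^{\min(b,s)}t^{-b(s+j)}\prod_{i=0}^{j-1}\frac{(t^s-t^i)(t^b-t^i)}{t^j-t^i}.
\end{equation}
The product is the classical count of $s\times b$ matrices of rank $j$ \citep[section 1.7]{Mor06}. Indeed, each such matrix is an $s\times j$ matrix times a $j\times b$ matrix, both of rank $j$, in exactly $|\mathrm{GL}_j(\F_t)|$ ways.

\subsection{Examples}

We recompute two examples of \citet{HJS16}. Let $q=7$, and let $f$ and $g$ be monic irreducibles of degrees $2$ and $1$. If $A$ has elementary divisors $f,g,g,g$, then $s_f=1$ and $s_g=3$, so
\[
P_{7,b}(A)=(1-7^{-2b})^2(1-Q_{7,b,3}).
\]
Formula \eqref{eq:explicit} gives
\[
Q_{7,1,3}=7^{-3}+342\cdot7^{-4},\qquad
Q_{7,2,3}=7^{-6}+2736\cdot7^{-8}+114912\cdot7^{-10}.
\]
The success probability is thus about $0.820$ for $b=1$ and $0.998$ for $b=2$.

If the elementary divisors are $f,g^2,g$ instead, then $s_f=s_g=1$ and the probability is $(1-7^{-2b})^2(1-7^{-b})^2$. This is about $0.705$ for $b=1$ and $0.959$ for $b=2$. All four values agree with their table 1.

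\section{Worst Case Probability, Unknown Elementary Divisors}\label{sec:worst}

List all monic irreducibles of $\F_q[x]$ as $f_1,f_2,\ldots$, with degrees $1=d_1\le d_2\le\cdots$. Let $\ell$ be the largest index with $d_1+\cdots+d_\ell\le n$, and put $r=n-(d_1+\cdots+d_\ell)$.

To match the notation of \citet{HJS16}, let $L_q(d)$ be the number of monic irreducibles of degree $d$. Define $m$ by $\sum_{d<m}dL_q(d)\le n<\sum_{d\le m}dL_q(d)$, and for $1\le d\le m$ put
\[
L_q(n,d)=\min\left(L_q(d),\ \left\lfloor\frac{n-\sum_{j<d}jL_q(j)}{d}\right\rfloor\right).
\]
The list $f_1,\ldots,f_\ell$ contains every irreducible of degree less than $m$, followed by as many of degree $m$ as fit. So it has exactly $L_q(n,d)$ members of each degree $d\le m$ and no others, and $0\le r<m$.

\begin{thm}\label{thm:worst}
For every prime power $q$ and all $n,b\ge1$,
\[
P_{q,b}(n)=\prod_{i=1}^{\ell}\bigl(1-q^{-bd_i}\bigr)^2=\prod_{d=1}^{m}\bigl(1-q^{-bd}\bigr)^{2L_q(n,d)}.
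\]
A matrix $A\in\F_q^{n\times n}$ attains the minimum if and only if the distinct irreducible factors $f$ of $\minpoly(A)$ have degrees $d_1,\ldots,d_\ell$ and each has $s_f=1$. In particular:
\begin{enumerate}
\item If $r=0$, the minimum is attained exactly when the elementary divisors are distinct irreducibles of degrees $d_1,\ldots,d_\ell$.
\item If $r>0$, it is attained whenever the elementary divisors are obtained from such a list by raising some members to powers, so that the total degree is $n$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\delta_1\le\cdots\le\delta_h$ be the degrees of the distinct irreducible factors of $\mu=\minpoly(A)$. There are at least $i$ monic irreducibles of degree at most $\delta_i$, so $d_i\le\delta_i$. Hence $d_1+\cdots+d_h\le\deg\mu\le n$, which gives $h\le\ell$. The quantity $1-q^{-bd}$ lies strictly between $0$ and $1$ and increases strictly with $d$. So, by theorem \ref{thm:exact},
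\[
P_{q,b}(A)\ \ge\ \prod_{i=1}^{h}\bigl(1-q^{-b\delta_i}\bigr)^2\ \ge\ \prod_{i=1}^{\ell}\bigl(1-q^{-bd_i}\bigr)^2 .
\]
The first step is an equality exactly when every $s_f$ is $1$. The second is an equality exactly when $h=\ell$ and $\delta_i=d_i$ for all $i$.

The matrices in items 1 and 2 meet these conditions. One of them is the companion matrix of $f_1^{r+1}f_2\cdots f_\ell$, which is $n\times n$ because $d_1=1$, so the bound is attained. Finally, if $r=0$, the degrees $d_i$ already add up to $n$, which leaves no room for a higher power or a repeated elementary divisor.
\end{proof}

This is theorem 20 of \citet{HJS16}, together with a complete description of the worst case matrices. The arXiv text of that theorem has two misprinted indices: $L_q(n,m)$ in the exponent and $L_q(m,d)$ in the definition of $r$. Both should read $L_q(n,d)$, as in theorem 16 of \citet{HJS18}.

Item 2 need not exhaust the worst case matrices. For $q=2$ and $n=6$, the elementary divisors $x^2,\ x,\ x+1,\ x^2+x+1$ also satisfy the criterion.

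\subsection{Simplified Bounds}

\begin{cor}\label{cor:simple}
If $q\ge n$, then $P_{q,b}(n)=(1-q^{-b})^{2n}$. For any $q$ and $b\ge2$,
\[
P_{q,b}(n)>(1-q^{1-b})^2\quad\text{for all }n,\qquad\text{and}\qquad
\lim_{n\to\infty}P_{q,b}(n)=(1-q^{1-b})^2 .
\]
\end{cor}
\begin{proof}
If $q\ge n$, then $\ell=n$ and $d_1=\cdots=d_\ell=1$. For $b\ge2$, unique factorization gives the classical Euler product
\[
\prod_{i\ge1}\bigl(1-q^{-bd_i}\bigr)^{-1}=\sum_{g\text{ monic}}q^{-b\deg g}=\sum_{j\ge0}q^{j(1-b)}=\bigl(1-q^{1-b}\bigr)^{-1}.
\]
The partial products in theorem \ref{thm:worst} therefore decrease strictly with $\ell$ to $(1-q^{1-b})^2$, and $\ell\to\infty$ as $n\to\infty$.
\end{proof}

\subsection{Sample Calculation and Comparison with Earlier Bounds}

For $b\ge2$, theorem 17 of \citet{HJS18} gives the bound $P_{q,b}(n)>1-2/(q^{b-1}-1)$. Corollary \ref{cor:simple} improves it slightly, to the best bound that does not depend on $n$.

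\citet{HJS16} found by computation that $b=22$ keeps the failure probability below $10^{-6}$ for $n\le10^8$ and well beyond. The corollary confirms this for all $q$ and $n$, as does the 2018 bound, since the failure probability is less than $2q^{-21}\le2^{-20}<10^{-6}$. No smaller block size has this property: for $q=2$ and $b=21$, the worst case failure probability tends to $2^{-19}-2^{-40}>10^{-6}$.

\section{Conclusion}\label{sec:conclusion}

With uniformly random projections, each irreducible factor of the minimal polynomial independently loses multiplicity with probability $\E\,|Z|^{-b}$, where $Z$ is the span of $b$ random vectors in $\K_f^{s_f}$. The exact formula (theorem \ref{thm:exact}) and the worst case (theorem \ref{thm:worst}) both follow from this fact. We have treated only the minimal polynomial. It would be interesting to know whether a similar count shortens the analysis of the further invariant factors in \citet{HJS18}.

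\end{document}
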